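# MaskLin: Near-Optimal Opportunistic Learning for Every Load Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In an opportunistic contextual bandit, the regret of each slot is multiplied by a load that is revealed before the arm is chosen. Existing analysis assumes a reward gap and a single optimal context, and shows that exploring at low load improves the coefficient of a logarithmic bound. This paper determines the value of opportunistic exploration without those assumptions. The contexts form an arbitrary fixed sequence of separated arms, and the regret is averaged over a Gaussian parameter. For every i.i.d. load, the optimal regret is $(d^2T\bar L^2H_*)^{1/3}$, up to one factor of $\log T$ and a factor polylogarithmic in the number of arms. Here $\bar L$ is the arithmetic mean of the load and $H_*$ is a truncated harmonic mean. If $\mathbb P\{L\le v\}\asymp v^\beta$, the regret exponent is $\min\{1/3,\ \beta/(1+2\beta)\}$. If a positive fraction of the slots is free, the regret is $\Theta(d\log T)$. Load-blind policies, and AdaLinUCB with its prescribed confidence radius, cannot improve on the exponent $1/3$ under any load. The upper bound is attained by MaskLin, an algorithm that bases its exploration on deliberately masked rewards and removes the mask when it exploits.

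## 1 Introduction

Guo, Wang and Liu [2019] introduced opportunistic contextual bandits, in which the cost of a mistake is scaled by an observed variation factor, or *load*. Their algorithm AdaLinUCB shrinks the confidence bonus of LinUCB as the load grows. Its analysis needs finitely many contexts, a positive gap, and one context that is optimal in every slot. It also treats a continuous load as a binary one. Once the best arm changes with the context, two questions are open: how much can a fluctuating load help, and which feature of its distribution matters? Two examples suggest the answers.

**Motivating scenario 1: replacing an ageing recommendation.** An established article loses its appeal steadily over $T$ slots, and a new article of unknown quality should replace it at the right moment. A trial of the new article costs the load times its current shortfall. Suppose it is tried whenever the shortfall is below a tolerance $\delta(L)$. Heuristically, the trials cost $T\,\mathbb E[L\delta(L)^2]$ and yield $T\,\mathbb E[\delta(L)]$ samples. A mistimed switch then costs $\bar L/\mathbb E[\delta(L)]$. The best tolerance is proportional to $1/L$, which brings in the harmonic mean of the load.

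**Motivating scenario 2: tuning a drifting network.** As the conditions around a base station change, a poor configuration may become the best one. Idle periods allow it to be measured precisely in advance. An optimistic algorithm wastes these periods, because it stops testing a configuration as soon as it is confident that the configuration is currently inferior.

**Opportunistic bandits with arbitrary contexts.** We show that the heuristic of the first scenario gives the optimal worst-case rate over all fixed sequences of separated arms. The difficulty is that a learner's uncertainty depends on the unknown parameter through its own past decisions. The uncertainty could therefore be largest in exactly the slots where two arms are nearly tied. We prevent this by hiding the fine scale of the parameter from the part of the algorithm that explores.

**Contributions.** We propose MaskLin and bound its regret for every load distribution (Theorem 1). We prove a lower bound for all policies that matches it in the horizon, the dimension and the load distribution, up to $\log T$ (Theorem 2). We show that LinUCB and AdaLinUCB miss the resulting polynomial gains (Theorem 3). Finally, we extend the upper bound to unknown load distributions (Theorem 4), and to non-Gaussian noise and nonlinear rewards (Theorem 5).

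## 2 Related Work

Opportunistic learning was introduced for $K$-armed bandits by Wu, Guo and Liu [2018] and extended to linear payoffs by Guo, Wang and Liu [2019]. These are the closest works, and both prove gap-dependent upper bounds. Hou, Zhong and Tan [2026] study $K$-armed bandits with an initial phase of free exploration. We know of no published characterization of the optimal regret of opportunistic contextual bandits.

For unweighted regret and arbitrary contexts, optimistic algorithms and posterior sampling have guarantees of order $\sqrt T$ [Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2014]. Logarithmic rates hold for i.i.d. contexts under margin and eigenvalue conditions [Goldenshluger and Zeevi, 2013; Song and Zhou, 2022]. Polylogarithmic Bayesian rates hold for fixed arms [Lai, 1987; Atsidakou et al., 2023]. Raghavan et al. [2023] obtain Bayesian regret $\tilde O(T^{1/3})$ when the contexts are randomly perturbed, in the model of Kannan et al. [2018]. Here the contexts are not perturbed. Lattimore and Szepesvári [2017] showed that optimism can neglect informative suboptimal arms, and Theorem 3 is a failure of the same kind.

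Several of our tools have precedents. Random confidence radii come from Vaswani et al. [2020]. Abernethy et al. [2014] bound regret by the Hessian of a smoothed maximum. Ensemble sampling uses persistent random perturbations [Lu and Van Roy, 2017]. Randomized selective inference makes adaptive choices from a noisy copy of the data [Tian and Taylor, 2018]. Our hard instances are one-armed bandits with a covariate, a model due to Woodroofe [1979].

## 3 System Model

For a positive-definite matrix $B$, let $\|x\|_B=\sqrt{x^\top Bx}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

In slot $t$ the learner observes a finite set $\mathcal D_t\subset\mathbb R^d$ of arms, identified with their context vectors, and a load $L_t\in[0,1]$. It selects $x_t\in\mathcal D_t$ and observes the **nominal reward**
$$r_t=\langle x_t,\theta\rangle+\eta_t .$$
The **actual reward** is $L_tr_t$. With $h_t(\theta)=\max_{x\in\mathcal D_t}\langle x,\theta\rangle$, the regret is
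$$\tilde R(T)=\mathbb E\sum_{t=1}^T L_t\big(h_t(\theta)-\langle x_t,\theta\rangle\big).$$

The expectation includes the parameter $\theta\sim N(0,I_d)$. The noises are i.i.d. $N(0,1)$. The loads are i.i.d. with distribution function $F$ and mean $\bar L>0$. The parameter, the noises and the loads are independent. Section 5.6 relaxes the Gaussian model and explains why some averaging over $\theta$ is necessary.

## 4 The MaskLin Algorithm

MaskLin sorts low loads into dyadic classes. Class $j$ has its own *explorer*, with tolerance $\delta_j=2^{-j}$ inversely proportional to the load. The explorer sees only the rewards of its own slots, shifted by a random linear *mask* that is drawn once. At high load the algorithm is greedy with respect to all the unmasked data.

**Algorithm 1 (MaskLin).** The inputs are a level $l>0$, an integer $J\ge1$, and a bound $K\ge 2$ on the number of arms. Ties are broken by a fixed rule.

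Set $A=I$ and $b=0$. For $0\le j<J$, set $V_j=0$, $b_j=0$, $\delta_j=2^{-j}$ and $c_j=1/(1+\delta_j^2)$, and draw an independent mask $u_j\sim N(0,\delta_j^2I)$. In each slot $t$:

1. Observe $\mathcal D_t$ and $L_t$. The *class* of the slot is the least $j\ge0$ with $L_t\le2^jl$. Draw $\alpha_t=\sqrt{4\log K+2\zeta_t}$, where $\zeta_t$ is an independent standard exponential variable.
2. If $j\ge J$, choose $x_t$ to maximize $\langle x,A^{-1}b\rangle$.
3. If $j<J$, compute
$$m_j=c_j(c_jI+V_j)^{-1}b_j,\qquad \Gamma_j=c_j^2(c_jI+V_j)^{-1}+c_j\delta_j^2I,\qquad B_j=(I/J+V_j)^{-1}.$$
Let $\hat x$ maximize $\langle x,m_j\rangle$. Choose $x_t$ to maximize $\|x\|_{B_j}$ over
$$C(\alpha_t)=\{x\in\mathcal D_t:\ \langle\hat x-x,m_j\rangle\le\alpha_t\|\hat x-x\|_{\Gamma_j}\}.$$
4. Observe $r_t$. Add $x_tx_t^\top$ to $A$ and $r_tx_t$ to $b$.
5. If $j<J$, add $x_tx_t^\top$ to $V_j$ and $(r_t+\langle x_t,u_j\rangle)x_t$ to $b_j$.

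Given the masked data of explorer $j$, the posterior of $\theta$ is $N(m_j,\Gamma_j)$. Its covariance never falls below $\delta_j^2I/2$. The explorer therefore keeps testing arms that are within about $\delta_j$ of the best, and it cannot tell which of these near ties are the closest.

## 5 Performance Analysis

We make three assumptions on the contexts:

- **i.** The sets $\mathcal D_1,\dots,\mathcal D_T$ are fixed in advance. They are otherwise arbitrary, and the learner sees them one at a time.
- **ii.** Each set has at most $K$ arms, all of norm at most $1$.
- **iii.** Distinct arms in the same slot are at distance at least $\gamma\in(0,2]$.

Assumption iii concerns feature vectors and does not impose a reward gap. In the disjoint model of Li et al. [2010] with unit-norm contexts, it holds automatically with $\gamma=\sqrt2$, and $d$ is then the total dimension. Random contexts that are independent of everything else are covered by conditioning. We write
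$$\kappa=\gamma^{-2}(\log K)^{7/2}.$$

### 5.1 The Rate Function

Let $\phi(l)=\mathbb E\min\{1,l/L\}$, with $l/0=\infty$. For $T,D>0$, let $l_*=l_*(T,D)$ be the unique solution of $Tl\phi(l)^2=D\bar L$, and define
$$\Psi(T,D)=Tl_*\phi(l_*)=\frac{D\bar L}{\phi(l_*)}.$$
Multiplying the first expression by the square of the second gives
$$\Psi(T,D)=\big(D^2\,T\,\bar L^2H_*\big)^{1/3},\qquad H_*=\frac{l_*}{\phi(l_*)}=\frac1{\mathbb E[1/\max\{L,l_*\}]}.$$
As $T/D\to\infty$, $H_*$ decreases to the harmonic mean $H=1/\mathbb E[1/L]$, which may be zero.

### 5.2 MaskLin under a General Load

**Theorem 1.** *Let $T\ge3$ and $T\ge4d\log T$. Run MaskLin with $l=l_*(T,d\log T)$ and $J=\lceil\log_2(4/\phi(l))\rceil$. For every load distribution and every context sequence satisfying i–iii,*
$$\tilde R(T)\lesssim\kappa\,\Psi(T,d\log T).$$

*Proof sketch.* The regret of a greedy decision is at most the posterior covariance paired with a curvature matrix, which measures the density of ties for the best arm. The curvature matrix obeys the tower rule, so it can be evaluated under an explorer's posterior instead. There the mask bounds the density of ties by about $1/\delta_j$. If class $j$ has probability $\rho_j$, its data alone limit the total nominal greedy regret to about $d\log T/(\rho_j\delta_j)$. The precisions of the different classes add, and $\sum_j\rho_j\delta_j$ is of order $\phi(l)$. The exploration itself costs about $Tl\phi(l)$. The full proof is in Appendix B.

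**Remark 1.** Under a constant load $\bar L$, the rate is $\bar LD^{2/3}T^{1/3}$. A fluctuating load thus replaces the horizon $T$ by $TH_*/\bar L$.

### 5.3 Lower Bound for All Policies

**Theorem 2.** *Let $d\ge3$ and $T\ge2^{12}d$. There is a two-armed sequence in the disjoint model, with unit-norm contexts, on which*
$$\tilde R(T)\gtrsim\Psi(T,d)$$
*for every load distribution and every policy. On a second such sequence, $\tilde R(T)\gtrsim\bar Ld\log(T/d)$. Both bounds hold even if the policy knows $F$ and the entire context sequence.*

The proof, in Appendix C, repeats the first motivating scenario along $d-2$ coordinates.

**Remark 2.** We have $\Psi(T,d\log T)\le\Psi(T,d)\log T$. For $\gamma\le\sqrt2$, Theorems 1 and 2 therefore determine the optimal worst-case regret within a factor $O(\kappa\log T)$, uniformly over all load distributions. The logarithm cannot be dropped from Theorem 1 in general. Indeed, if $\mathbb P\{L=0\}=\rho>0$ then $\Psi(T,D)\le D\bar L/\rho$, so for fixed $F$, $K$ and $\gamma$ the optimum is $\Theta(d\log T)$ as $T\to\infty$. When $H>0$, a factor $(\log T)^{2/3}$ remains between the two bounds.

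### 5.4 Regret of LinUCB and AdaLinUCB

A policy that ignores the load has actual regret equal to $\bar L$ times its nominal regret. By Theorem 2 applied with $L\equiv1$, its worst-case regret is $\gtrsim\bar Ld^{2/3}T^{1/3}$.

AdaLinUCB maximizes $\langle x,A^{-1}b\rangle+\alpha\sqrt{1-\tilde L_t}\,\|x\|_{A^{-1}}$, where $\tilde L_t\in[0,1]$ is the load after thresholding and normalization.

**Theorem 3.** *Let $d=3$ and $T\ge2^{12}$. There is a two-armed sequence with $\gamma=1$ such that, for every load distribution, all thresholds and every $\alpha\ge0$, AdaLinUCB has*
$$\tilde R(T)\gtrsim\bar L\left(\frac{T}{(\alpha^2+\log T)\log T}\right)^{1/3}.$$

**Remark 3.** The analysis of Guo, Wang and Liu takes $\alpha$ of order $\sqrt{\log T}$. With that choice and loads uniform on $\{0,1\}$, AdaLinUCB loses $T^{1/3-o(1)}$ on this sequence, while MaskLin loses $O(\log T)$. This is consistent with their theorems, since the sequence has neither a fixed gap nor a single optimal context.

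### 5.5 Unknown Load Distribution

The empirical version, E-MaskLin, restarts MaskLin on each epoch $(n,2n]$, for $n=1,2,4,\dots$. It uses the tuning of Theorem 1 for horizon $n$ and the empirical distribution of the first $n$ loads. It acts arbitrarily in slot 1 and whenever that tuning does not apply.

**Theorem 4.** *E-MaskLin uses neither $F$ nor $T$. Under i–iii, for every $F$ and every $T\ge3$,*
$$\tilde R(T)\lesssim\kappa\,\big(\Psi(T,d\log T)+1\big)\log T.$$

### 5.6 Discussions on the Model

Masking does not depend on Gaussian conjugacy. Consider the rewards
$$r_t=f(x_t)+\langle x_t,\theta\rangle+\eta_t .$$
Here $f$ is a fixed unknown function with $|f|\le1$, and $\theta\sim N(0,\tau^2I)$ is a perturbation of known size $\tau\in(0,1]$. The noise sequence is independent of $\theta$ and the loads.

An *interval estimator of size $S$* is a deterministic rule that maps past observations to functions $\hat\mu$ and $w\ge0$, with two properties.

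- Along any sequence of at most $T$ observations, $\sum_kw(x_k)^2\le S$, where $w$ is computed before observation $k$.
- Suppose it receives rewards $f(x)+\langle x,\vartheta\rangle+\eta_t$ on a fixed set of slots, with adaptively chosen arms and $\vartheta\sim N(0,\sigma^2I)$, $\sigma^2\le2$. Then, with probability at least $1-T^{-2}$, we have $|\hat\mu(x)-f(x)-\langle x,\vartheta\rangle|\le w(x)$ for all arms at all times.

For example, let $f(x)=\langle x,\bar\theta\rangle$ with $\|\bar\theta\|\le1$, and let the noises be independent and 1-sub-Gaussian. Then ridge regression has size $O(d^2\log^2T)$, by Lemma 2 and inequality (8) below.

**Theorem 5.** *Assume i–iii. Given $F$ and an interval estimator of size $S\in[1,T/4]$, there is a policy with*
$$\tilde R(T)\lesssim\frac{\log^{3/2}(KT)}{\gamma^2\tau}\,\Psi(T,S),$$
*where regret is measured against the best arm for $f+\langle\cdot,\theta\rangle$.*

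Theorems 4 and 5 are proved in Appendix D.

Three features of the model cannot be removed. Without any one of them, every policy has regret $\gtrsim\bar L\sqrt T$ under every load distribution.

- *Contexts fixed in advance.* Let $d=2$. Offer $0$ and a unit vector orthogonal to the current posterior mean. The value of that vector is conditionally centered with variance at least $1/t$. Either choice has conditional nominal regret at least $(2\pi t)^{-1/2}$.
- *Separation.* Let $d=1$ and $\mathcal D_t=\{0,T^{-1/2}\}$. The posterior variance stays at least $1/2$, so the posterior mean $m$ has $\mathbb E|m|\le2^{-1/2}$. Each slot has nominal regret at least $\frac12T^{-1/2}(\mathbb E|\theta|-\mathbb E|m|)\gtrsim T^{-1/2}$.
- *Averaging over $\theta$.* After rescaling, the previous example has arms $\{0,1\}$ and $\theta\sim N(0,1/T)$. Hence the regret at the worst parameter is $\gtrsim\bar L\sqrt T$.

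## 6 Examples

The table evaluates $\Psi$ for a fixed load distribution as $n=T/D\to\infty$, using $\phi(l)=\int_0^1F(l/v)\,dv$. The constants implied by $\asymp$ in the table depend on $F$.

| Load distribution | $\phi(l)$ as $l\to0$ | $\Psi(T,D)/D$ |
|---|---|---|
| $\mathbb E[1/L]<\infty$ | $\sim l/H$ | $\sim(\bar L^2Hn)^{1/3}$ |
| $F(v)\asymp v$ near $0$ | $\asymp l\log(1/l)$ | $\asymp(n/\log n)^{1/3}$ |
| $F(v)\asymp v^\beta$ near $0$, with $0<\beta<1$ | $\asymp l^\beta$ | $\asymp n^{\beta/(1+2\beta)}$ |
| $F(0)=\rho>0$ | $\to\rho$ | $\to\bar L/\rho$ |

**Beta-distributed load.** If the first shape parameter is $\beta$, the optimal exponent of $T$ is $\min\{1/3,\ \beta/(1+2\beta)\}$. The uniform distribution lies at the transition.

**Binary-valued load.** Let $L$ equal $\epsilon_0$ or $1$ with equal probability. Then $\phi(l)\asymp\min\{1,l/\epsilon_0\}$, and uniformly in $\epsilon_0$,
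$$\Psi(T,D)\asymp D+(\epsilon_0D^2T)^{1/3}.$$
The regret thus falls with the cube root of the low load.

## 7 Conclusions

When the best arm varies with the context, opportunistic exploration can change the order of the regret. The optimal rate depends on the load only through its arithmetic mean and a truncated harmonic mean. It is attained, up to logarithmic factors, by exploring near ties with a tolerance inversely proportional to the load. It remains open to close the logarithmic gap in the polynomial regimes, and to treat loads that are correlated with the contexts.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.
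- A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.
- X. Guo, X. Wang, and X. Liu. AdaLinUCB: Opportunistic learning for contextual bandits. *IJCAI*, 2019. arXiv:1902.07802.
- Y. Hou, Z. Zhong, and V. Y. F. Tan. On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789, 2026.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.
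- X. Lu and B. Van Roy. Ensemble sampling. *NIPS*, 2017.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- M. Raghavan, A. Slivkins, J. W. Vaughan, and Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. *SIAM Journal on Computing*, 2023.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- Y. Song and M. Zhou. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735, 2022.
- X. Tian and J. Taylor. Selective inference with a randomized response. *Annals of Statistics*, 2018.
- S. Vaswani, A. Mehrabian, A. Durand, and B. Kveton. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*, 2020.
- M. Woodroofe. A one-armed bandit problem with a concomitant variable. *Journal of the American Statistical Association*, 1979.
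- H. Wu, X. Guo, and X. Liu. Adaptive exploration-exploitation tradeoff for opportunistic bandits. *ICML*, 2018.

## Appendix A: Preparatory Results

**Lemma 1.** *The level $l_*$ is well defined. For every $l>0$, the value $\Psi(T,D)$ lies between $Tl\phi(l)$ and $D\bar L/\phi(l)$. The function $\Psi$ is nondecreasing in each argument, homogeneous of degree one, and at least $D\bar L$. If $T\ge4D$, then*
$$l_*/\phi(l_*)\le2\bar L\qquad\text{and}\qquad\phi(l_*)^3\ge D/(2T).$$

*Proof.* The function $\phi$ is continuous and nondecreasing, with values in $(0,1]$. Hence $l\phi(l)^2$ increases strictly and continuously from $0$ to $\infty$. The function $Tl\phi(l)$ is increasing, the function $D\bar L/\phi(l)$ is nonincreasing, and they cross at $l_*$. So $\Psi$ lies between them and equals the minimum over $l$ of their maximum. Monotonicity and homogeneity follow, and $\phi\le1$ gives $\Psi\ge D\bar L$.

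By Jensen's inequality, $\phi(l)\ge\mathbb E[l/(l+L)]\ge l/(l+\bar L)$. In particular $\phi(\bar L)\ge1/2$, so $T\ge4D$ implies $l_*\le\bar L$. Thus $l_*/\phi(l_*)\le l_*+\bar L\le2\bar L$. Substituting this in $Tl_*\phi(l_*)^2=D\bar L$ gives the last claim. ∎

The next lemma is a form of the elliptical potential lemma that allows a small regularizer.

**Lemma 2.** *Let $\|x_k\|\le1$ and $B_k=(I/J+\sum_{i\le k}x_ix_i^\top)^{-1}$. For $n\le T$,*
$$\sum_{k\le n}\|x_k\|^2_{B_{k-1}}\le\Lambda_J:=d\log(1+JT/d)+dJ.$$

*Proof.* Put $w=\|x_k\|_{B_{k-1}}$. By Cauchy–Schwarz, $w^4\le\|B_{k-1}x_k\|^2$. The rank-one update formulas give
$$w^2=\frac{w^2+w^4}{1+w^2}\le\log(1+w^2)+\frac{\|B_{k-1}x_k\|^2}{1+w^2}=\log\frac{\det B_{k-1}}{\det B_k}+\operatorname{tr}B_{k-1}-\operatorname{tr}B_k.$$
Sum over $k$, and use $\operatorname{tr}B_0=dJ$ and $\det B_0/\det B_n\le(1+JT/d)^d$. ∎

In the next two lemmas, $\mathcal D$ is a set of arms satisfying ii and iii. We use the fact that at most $K$ centered Gaussian variables, each of variance at most $\sigma^2$, have expected maximum at most $\sigma\sqrt{2\log K}$.

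**Lemma 3.** *Let $Y_x=y_x+\sigma\langle x,g\rangle$ for $x\in\mathcal D$, where $g\sim N(0,I)$ and the $y_x$ are constants. For $v>0$,*
$$\mathbb P\{\text{the two largest }Y_x\text{ differ by at most }v\}\lesssim\frac{v\sqrt{\log K}}{\gamma^2\sigma},$$
$$\mathbb E\Big[v\log\sum_xe^{Y_x/v}-\max_xY_x\Big]\lesssim\frac{v^2(\log K)^{3/2}}{\gamma^2\sigma}.$$

*Proof.* Let $q_x\propto e^{Y_x/v}$ be a probability vector, and let $q_*=\max_xq_x$. The standard Gaussian integration by parts for Gibbs measures gives
$$\sqrt{2\log K}\ge\mathbb E\sum_xq_x\langle x,g\rangle=\frac{\sigma}{2v}\,\mathbb E\sum_{x,x'}q_xq_{x'}\|x-x'\|^2\ge\frac{\sigma\gamma^2}{2v}\,\mathbb E[1-q_*].$$
If the two largest values differ by at most $v$, then $1-q_*\ge1/(1+e)$. This proves the first claim.

The random variable in the second claim equals $v\log(1/q_*)$. By convexity on $[1/K,1]$, we have $\log(1/q_*)\le2(1-q_*)\log K$. ∎

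Let $h(\theta)=\max_{x\in\mathcal D}\langle x,\theta\rangle$. For an edge $e=[x,x']$ of the convex hull of $\mathcal D$, let $z_e=x-x'$. Let $N_e\subset z_e^\perp$ be the cone of parameters at which both endpoints are optimal. For a Gaussian law $N(m,\Gamma)$ with density $p$, define the *curvature matrix*
$$M=\sum_ef_e\,z_ez_e^\top\succeq0,\qquad f_e=\frac1{\|z_e\|}\int_{N_e}p,$$
where the integral is with respect to $(d-1)$-dimensional volume.

The gradient of $h$ is piecewise constant and jumps by $z_e$ across $N_e$. Thus $M$ is the integral of $p$ against the distributional Hessian of $h$, and integration by parts gives
$$\mathbb E[\nabla h(\theta)(\theta-m)^\top]=M\Gamma.\tag{1}$$

**Lemma 4.** *Let $\theta\sim N(m,\Gamma)$, and let $\hat x$ maximize $\langle x,m\rangle$ over $\mathcal D$. Put $a(x)=\langle\hat x-x,m\rangle/\|\hat x-x\|_\Gamma$, with $a(\hat x)=0$. For $e=[x,x']$, put $a_e=\max\{a(x),a(x')\}$.*

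1. *$\mathbb Eh(\theta)-h(m)\le\operatorname{tr}(\Gamma M)$.*
2. *If $\Gamma\succeq\sigma^2I$, then $\operatorname{tr}M\le\sqrt{2\log K}/\sigma$.*
3. *If $\Gamma\succeq\sigma^2I$, then $f_e\le e^{-a_e^2/2}/(\gamma\sigma)$.*
4. *Let $\mathcal G\subset\mathcal F$ be $\sigma$-fields. Suppose that $\theta$ is conditionally Gaussian given each of them, with covariances bounded below by a fixed positive multiple of $I$. Then the curvature matrices of the two conditional laws satisfy $\mathbb E[M_{\mathcal F}\mid\mathcal G]=M_{\mathcal G}$.*

*Proof.* (1) By convexity, $h(\theta)-h(m)\le\langle\nabla h(\theta),\theta-m\rangle$. Take expectations and use equation (1).

(2) By equation (1),
$$\operatorname{tr}M=\mathbb E\langle\nabla h(\theta),\Gamma^{-1}(\theta-m)\rangle\le\mathbb E\max_x\langle x,\Gamma^{-1}(\theta-m)\rangle.$$
Each variable in the maximum is centered with variance at most $\sigma^{-2}$.

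(3) For any Gaussian density $\tilde p$ with covariance $\Gamma$, the quantity $\|z_e\|^{-1}\int_{z_e^\perp}\tilde p$ is the density of $\langle z_e,\theta\rangle$ at zero. It is therefore at most $1/(\gamma\sigma)$. This settles the case $a_e=0$.

Otherwise let $x$ be an endpoint with $a(x)=a_e$, and put $Y=\langle x-\hat x,\theta\rangle/\|x-\hat x\|_\Gamma\sim N(-a_e,1)$. On $N_e$ the arm $x$ is optimal, so $Y\ge0$. Hence on $N_e$,
$$p\le pe^{a_eY}=e^{-a_e^2/2}\tilde p,$$
where $\tilde p$ is a Gaussian density with covariance $\Gamma$.

(4) Apply the tower rule to the probability of a small ball around a point $y$, and divide by the volume of the ball. The conditional densities are continuous and uniformly bounded. Dominated convergence therefore gives $\mathbb E[p_{\mathcal F}(y)\mid\mathcal G]=p_{\mathcal G}(y)$ for every $y$. Integrate over each $N_e$ using Tonelli's theorem. ∎

## Appendix B: Proof for Theorem 1

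We first allow any inputs $l$ and $J$. Let $\rho_j$ be the probability of class $j$, and suppose that $s=\sum_{j<J}\rho_j\delta_j>0$. We will show that
$$\tilde R(T)\lesssim\kappa\Big[Tls+\Lambda_J\Big(4^Jl+\frac{\bar L}{s}\Big)\Big].\tag{2}$$
All variables of the algorithm are taken at the start of slot $t$, and the index $t$ is often omitted.

### B.1 Posterior distributions

Let $\mathcal F_t$ be generated by the masks and by the loads, radii and rewards before slot $t$. The masks, loads and radii are independent of $\theta$ and the noises, and each action is a function of observed quantities. By Gaussian conjugacy, $\theta$ given $\mathcal F_t$ is $N(A^{-1}b,A^{-1})$. Let $M$ be the curvature matrix of this law for $\mathcal D_t$.

Let $\mathcal G_{j,t}\subset\mathcal F_t$ be generated by the past loads, the past radii, and the past masked rewards of class $j$. These rewards equal $\langle x,\vartheta_j\rangle+\eta$, where $\vartheta_j=\theta+u_j\sim N(0,I/c_j)$. Explorer $j$ uses no other data. So $\vartheta_j$ given $\mathcal G_{j,t}$ is Gaussian with covariance $(c_jI+V_j)^{-1}$ and mean $(c_jI+V_j)^{-1}b_j$.

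The residual $\theta-c_j\vartheta_j\sim N(0,c_j\delta_j^2I)$ is independent of $\vartheta_j$, the noises, the loads and the radii. These variables determine the whole history of explorer $j$. Hence $\theta$ given $\mathcal G_{j,t}$ is $N(m_j,\Gamma_j)$. Let $M_j$ be the curvature matrix of this law for $\mathcal D_t$. Since $1/2\le c_j\le1$,
$$\tfrac12\delta_j^2I\preceq\Gamma_j\preceq B_j+\delta_j^2I.\tag{3}$$

In every slot, whatever its class, let $x_{j,t}$ be the arm that explorer $j$ would choose, and let $W_{j,t}=\|x_{j,t}\|_{B_j}$. The load $L_t$ is independent of $(\theta,\mathcal F_t,\alpha_t)$. Applying Lemma 2 to the slots of class $j$ gives
$$\rho_j\sum_{t\le T}\mathbb EW_{j,t}^2\le\Lambda_J.\tag{4}$$

**Lemma 5.** $\displaystyle\operatorname{tr}(B_jM_j)\lesssim\frac{\sqrt{\log K}}{\gamma^2\delta_j}\,\mathbb E[W_{j,t}^2\mid\mathcal G_{j,t}]$.

*Proof.* Condition on $\mathcal G_{j,t}$, and use the notation of Lemma 4 for $N(m_j,\Gamma_j)$. If $\alpha_t\ge a_e$, both endpoints of $e$ belong to $C(\alpha_t)$, so $\|z_e\|_{B_j}\le2W_{j,t}$. This event has probability $\min\{1,K^2e^{-a_e^2/2}\}$. Therefore
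$$\operatorname{tr}(B_jM_j)=\sum_ef_e\|z_e\|_{B_j}^2\le4\,\mathbb E[W_{j,t}^2\mid\mathcal G_{j,t}]\sum_ef_e\big(1+K^{-2}e^{a_e^2/2}\big).$$
By (3) and Lemma 4(2),
$$\sum_ef_e\le\gamma^{-2}\operatorname{tr}M_j\le\frac{2\sqrt{\log K}}{\gamma^2\delta_j}.$$
There are fewer than $K^2$ edges, so Lemma 4(3) bounds the remaining sum by $\sqrt2/(\gamma\delta_j)$. The claim follows because $\gamma\le2$ and $K\ge2$. ∎

### B.2 Regret for slots with low load

Fix $j<J$ and $t$. Write $\delta=\delta_j$, $W=W_{j,t}$ and $\alpha=\alpha_t$. The expected nominal regret of $x_{j,t}$ is $G+\mathbb E\Delta$, where
$$G=\mathbb E[h_t(\theta)-h_t(m_j)],\qquad\Delta=\langle\hat x-x_{j,t},m_j\rangle.$$

By Lemma 4(4), $\mathbb EM_j$ is the curvature matrix of the prior. Lemma 4(2) then gives $\mathbb E\operatorname{tr}M_j\le\sqrt{2\log K}$. Combining this with Lemma 4(1), inequality (3) and Lemma 5,
$$G\le\mathbb E\operatorname{tr}(B_jM_j)+\delta^2\,\mathbb E\operatorname{tr}M_j\lesssim\kappa\big(\mathbb EW^2/\delta+\delta^2\big).\tag{5}$$

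Both $\hat x$ and $x_{j,t}$ lie in $C(\alpha)$, and $\alpha\ge1$. By (3),
$$\Delta\le2\alpha(W+\delta)\le W^2/\delta+3\alpha^2\delta.$$
With $v=6\alpha^2\delta$, it follows that either $\Delta\le2W^2/\delta$ or $\Delta\le v$.

Let $h^v(y)=v\log\sum_{x\in\mathcal D_t}e^{\langle x,y\rangle/v}$, which is convex and at least $h_t(y)$. If $0<\Delta\le v$, then $h^v(m_j)-h_t(m_j)\ge v\log(1+1/e)\ge v/4$. In all cases, therefore,
$$\Delta\le2W^2/\delta+4\big(h^v(m_j)-h_t(m_j)\big).$$

The variable $v$ is independent of $(\theta,\mathcal G_{j,t})$, and $m_j=\mathbb E[\theta\mid\mathcal G_{j,t}]$. By Jensen's inequality and Lemma 3,
$$\mathbb E[h^v(m_j)-h_t(m_j)]\le\mathbb E[h^v(\theta)-h_t(\theta)]+G\lesssim\frac{(\log K)^{3/2}}{\gamma^2}\,\mathbb Ev^2+G.$$
Since $\mathbb Ev^2\lesssim\delta^2\log^2K$, inequality (5) yields
$$G+\mathbb E\Delta\lesssim\kappa\big(\mathbb EW^2/\delta+\delta^2\big).$$

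Slot $t$ has class $j$ with probability $\rho_j$, independently of these quantities, and its load is then at most $l/\delta_j$. Summing over $t$ and $j$ and using (4), the exploring slots contribute at most an absolute constant times
$$\kappa\sum_{j<J}\Big(\frac{l\Lambda_J}{\delta_j^2}+Tl\rho_j\delta_j\Big)\le\kappa\big(4^Jl\Lambda_J+Tls\big).\tag{6}$$

### B.3 Regret for slots with high load

By Lemma 4(1) and the independence of $L_t$, the greedy slots contribute at most $\bar L\sum_t\mathbb E\operatorname{tr}(A^{-1}M)$.

Put $\lambda_j=\rho_j\delta_j/s$. The sums below run over the classes $j<J$ with $\lambda_j>0$. We have
$$A\succeq I+\sum_jV_j\succeq\sum_jB_j^{-1}=\sum_j\lambda_j(\lambda_jB_j)^{-1}.$$
Matrix inversion is decreasing and convex on positive-definite matrices, so $A^{-1}\preceq\sum_j\lambda_j^2B_j$.

The matrix $B_j$ is $\mathcal G_{j,t}$-measurable. Lemma 4(4) therefore gives
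$$\mathbb E\operatorname{tr}(B_jM)=\mathbb E\operatorname{tr}(B_jM_j).$$
By Lemma 5 and (4),
$$\bar L\sum_t\mathbb E\operatorname{tr}(A^{-1}M)\lesssim\kappa\bar L\sum_j\frac{\lambda_j^2\Lambda_J}{\rho_j\delta_j}=\frac{\kappa\bar L\Lambda_J}{s}.$$
Together with (6), this proves (2).

### B.4 Combining the results

On class $j$ we have $\delta_j\le\min\{1,l/L\}\le2\delta_j$. Hence
$$s\le\phi(l)\le2s+2^{1-J}.\tag{7}$$

Now take the inputs of Theorem 1, and write $\phi=\phi(l)$. Then $4/\phi\le2^J\le8/\phi$, so (7) gives $\phi/4\le s\le\phi$. By Lemma 1,
$$4^Jl\le64\,l/\phi^2\le128\,\bar L/\phi\qquad\text{and}\qquad\phi\ge(2T)^{-1/3}.$$
The second inequality gives $J\lesssim\log T$, and so $\Lambda_J\lesssim d\log T$. Thus (2) becomes
$$\tilde R(T)\lesssim\kappa\Big(Tl\phi+\frac{\bar Ld\log T}{\phi}\Big)=2\kappa\,\Psi(T,d\log T).\qquad∎$$

## Appendix C: Proofs for the Lower Bounds

### C.1 Sweeps

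Let $e_1,\dots,e_d$ be the standard basis. A *sweep of length $n$ for coordinate $i\ge3$* consists of consecutive slots $k=1,\dots,n$. Put
$$z_k=e_1\cos\frac{\pi k}{2n}-e_2\sin\frac{\pi k}{2n},\qquad o_k=\langle z_k,\theta\rangle.$$
Each slot offers a *risky* arm and a *safe* arm, in one of two versions.

- In the disjoint version, they are $e_i$ and $z_k$. We set $\nu=1$.
- In the joint version, they are $(e_i-z_k)/\sqrt2$ and $0$. We set $\nu=1/\sqrt2$.

In both versions the advantage of the risky arm is $\nu(\theta_i-o_k)$. Only risky arms for coordinate $i$ have rewards that depend on $\theta_i$.

Fix all coordinates except $\theta_i$, with $\theta_1,\theta_2\in[1,2]$. Then $o_0\ge1$ and $o_n\le-1$. Since $\theta_1\sin\omega+\theta_2\cos\omega\in[1,2\sqrt2]$ for $\omega\in[0,\pi/2]$, we also have
$$1/n\le o_k-o_{k+1}\le5/n.$$

Write $\mathbb P_y$ and $\mathbb E_y$ for the case $\theta_i=y$, and let $R(y)$ be the expected actual regret within the sweep. Fix $y\in[0,1/2]$ and $\epsilon\in[10/n,1/8]$. Call slot $k$ *early* if $o_k\ge y+\epsilon$. The early slots form a prefix of the sweep, and the $p$-th of them from the end has $o_k-y\ge p/n$. Let $N$ count the pulls of risky arms for coordinate $i$, from time $1$ through the last early slot.

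**Lemma 6.** *If $\mathbb E_yN\le1/(9\epsilon^2)$, then $R(y)+R(y+3\epsilon)\ge\nu\bar Ln\epsilon^2/20$.*

*Proof.* Consider the history through the last early slot. By the chain rule, the relative entropy of its law under $\mathbb P_y$ with respect to its law under $\mathbb P_{y+3\epsilon}$ is at most $\frac92\epsilon^2\,\mathbb E_yN\le\frac12$. By Pinsker's inequality, the total variation distance is at most $1/2$.

At least $\lfloor n\epsilon/5\rfloor\ge n\epsilon/10$ slots have $o_k\in[y+\epsilon,y+2\epsilon]$, and all of them are early. In such a slot, the risky arm loses at least $\nu\epsilon$ under $y$, and the safe arm loses at least $\nu\epsilon$ under $y+3\epsilon$. The current load is independent of the past. Given that load, the two error probabilities therefore sum to at least $1/2$. Each such slot contributes at least $\nu\epsilon\bar L/2$. ∎

We use the following averaging step three times. Suppose that $R(y)+R(y+3\epsilon)\ge r$ for all $y\in[0,1/2]$ and all values of the other coordinates with $\theta_1,\theta_2\in[1,2]$. Then $\int_0^1R(y)\,dy\ge r/4$. The standard normal density is bounded below on $[0,2]$, so the Bayesian regret of the sweep is $\gtrsim r$.

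### C.2 Proof for Theorem 2

Let $n=\lfloor T/(d-2)\rfloor\ge2^{12}$. Use one disjoint sweep of length $n$ for each $i=3,\dots,d$. Fill any remaining slots at the end by repeating the last pair of arms.

Let $l=l_*(n,1)$, $\phi=\phi(l)$ and $\epsilon=(18n\phi)^{-1/2}$. By Lemma 1, $(2n)^{-1/3}\le\phi\le1$, which implies $10/n\le\epsilon\le1/8$. Fix a sweep and $y\in[0,1/2]$.

*Case 1: $\mathbb E_yN\le2n\phi$.* Since $2n\phi=1/(9\epsilon^2)$, Lemma 6 gives
$$R(y)+R(y+3\epsilon)\ge\frac{\bar L}{360\phi}=\frac{\Psi(n,1)}{360}.$$

*Case 2: $\mathbb E_yN>2n\phi$.* A risky pull in early slot $k$ costs the load times $o_k-y$. The expected number of early slots in which this product is at most $l$ is bounded by
$$\sum_{p=1}^n\mathbb P\{Lp/n\le l\}\le\mathbb E\min\{n,nl/L\}=n\phi.$$
Every risky pull in any other early slot costs more than $l$. Hence
$$R(y)\ge l(\mathbb E_yN-n\phi)\ge nl\phi=\Psi(n,1).$$

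By the averaging step, each sweep has Bayesian regret $\gtrsim\Psi(n,1)$. By Lemma 1,
$$(d-2)\Psi(n,1)=\Psi\big((d-2)n,\,d-2\big)\ge\Psi(T/3,d/3)=\Psi(T,d)/3.$$
This proves the first claim.

For the second claim, give each coordinate consecutive disjoint sweeps of lengths $2^{11},2^{12},\dots,2^{\lfloor\log_2n\rfloor-1}$. Their total length is at most $n$. In a sweep of length $n'$ we always have $N\le2n'$. Lemma 6 with $\epsilon=(18n')^{-1/2}$, followed by the averaging step, shows that this sweep costs $\gtrsim\bar L$. The total number of sweeps is $\gtrsim d\log(T/d)$. ∎

### C.3 Proof for Theorem 3

We use Theorem 2 of Abbasi-Yadkori et al. [2011]. For a fixed $\theta$, conditionally 1-sub-Gaussian noise and arms of norm at most $1$, it states that with probability at least $1-p$, at all times up to $T$,
$$\|A^{-1}b-\theta\|_A\le\|\theta\|+\sqrt{2\log(1/p)+d\log(1+T/d)}.\tag{8}$$

Take a single joint sweep of length $T$ for coordinate $3$. For the parameters considered in Section C.1, $\|\theta\|\le3$. With $p=1/T$, the right side of (8) is therefore at most some $\beta_T\lesssim\sqrt{\log T}$.

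The safe arm has index $0$. So on the event (8), whenever AdaLinUCB pulls the risky arm $x$ in slot $k$,
$$\nu(o_k-y)\le(\alpha+\beta_T)\|x\|_{A^{-1}}.$$
Square this inequality and sum it over the $N$ early risky pulls. Lemma 2 with $J=1$ gives
$$\frac{N^3}{3T^2}\le\sum_{p=1}^N\frac{p^2}{T^2}\lesssim Q:=(\alpha^2+\log T)\log T.$$

The complement of the event (8) adds at most $1$ to $\mathbb E_yN$. Hence, for every admissible $\epsilon$ and an absolute constant $C\ge1$,
$$\mathbb E_yN\le N_0:=\min\{T,\ C(T^2Q)^{1/3}\}.$$
Choose $\epsilon=(9N_0)^{-1/2}$, which lies in $[10/T,1/8]$. Lemma 6 and the averaging step give $\tilde R(T)\gtrsim\bar LT/N_0\gtrsim\bar L(T/Q)^{1/3}$. ∎

## Appendix D: Proofs for the Extensions

### D.1 Proof for Theorem 4

The nominal regret of any decision is at most the range of $\langle x,\theta\rangle$ over $\mathcal D_t$. This range is independent of the loads, and its mean is at most $2\sqrt{2\log K}$.

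Let $n_0$ be a large absolute constant. Slot 1 and the epochs with $n<\max\{n_0,4d\log n\}$ cover $\lesssim d\log T$ slots. They cost $\lesssim\kappa\bar Ld\log T\le\kappa\Psi(T,d\log T)$.

Consider any other epoch, and put $D=d\log n$. Let $\hat F$ and $\hat L$ be the empirical distribution function and mean of the first $n$ loads. Call the epoch *good* if
$$|\hat L-\bar L|\le\bar L/2\qquad\text{and}\qquad\sup|\hat F-F|\le\sqrt{(\log n)/n}.$$
By Chebyshev's inequality, the first condition fails with probability at most $4/(n\bar L)$. The inequality $\mathbb P\{\sup|\hat F-F|>x\}\le2e^{-2nx^2}$ [Massart, 1990] shows that the second fails with probability at most $2/n^2$. Failure depends only on earlier loads, so it contributes $\lesssim\sqrt{\log K}$ to the regret of the epoch.

Now condition on past loads that make the epoch good. Let $l$ and $J$ be the chosen inputs, and let $\hat\phi$ be the empirical value of $\phi(l)$. Lemma 1, applied to $\hat F$, gives
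$$\hat\phi\ge\Big(\frac{\log n}{2n}\Big)^{1/3}\qquad\text{and}\qquad4^Jl\le128\,\hat L/\hat\phi.$$
Since $\phi(l)=\int_0^1F(l/v)\,dv$, we have $|\phi(l)-\hat\phi|\le\sqrt{(\log n)/n}\le\hat\phi/4$ for $n\ge n_0$. Then (7) gives $\hat\phi/8\le s\le2\hat\phi$. Also $\Lambda_J\lesssim D$ for horizon $n$.

By (2), the epoch costs $\lesssim\kappa\hat\Psi$, where $\hat\Psi=nl\hat\phi=D\hat L/\hat\phi$. By Lemma 1,
$$\hat\Psi\lesssim\min\{nl\phi(l),\ D\bar L/\phi(l)\}\le\Psi(n,D)\le\Psi(T,d\log T).$$
There are $\lesssim\log T$ epochs, and the theorem follows. ∎

### D.2 Proof for Theorem 5

Let $l=l_*(T,S)$, $\phi=\phi(l)$ and $J=\lceil\log_2(4/\phi)\rceil$. As in Section B.4, $J\lesssim\log T$, and there is a class $j<J$ for which $\rho=\rho_j$ and $\delta=\delta_j$ satisfy
$$\phi/(4J)\le\rho\delta\le\phi,\qquad l/\delta^2\lesssim\bar L/\phi.\tag{9}$$

**The policy.** Draw one mask $u\sim N(0,\tau^2\delta^2I)$, and put $\xi=\tau\delta\sqrt{2\log(2KT^2)}$. Give the estimator only the masked rewards $r_t+\langle x_t,u\rangle$ from slots of class $j$. In each slot define
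$$C_t=\Big\{x\in\mathcal D_t:\ \hat\mu(x)+w(x)\ge\max_{x'\in\mathcal D_t}\big(\hat\mu(x')-w(x')\big)-2\xi\Big\},\qquad W_t=\max_{x\in C_t}w(x).$$
In a slot of class $j$, pull an arm of $C_t$ with the largest $w$. In any other slot, maximize $\hat\mu(x)-\langle x,u\rangle$ over $C_t$. As in (4), $\rho\sum_t\mathbb EW_t^2\le S$.

**The good event.** Let $E_t$ be the event that the current intervals are valid for $\vartheta=\theta+u$, and that $|\langle x,u\rangle|\le\xi$ for all $x\in\mathcal D_t$. It is independent of $L_t$ and fails with probability at most $2T^{-2}$. The range of the mean rewards in a slot has second moment $\lesssim\log K$. By Cauchy–Schwarz, the failures cost $\lesssim\bar L\sqrt{\log K}$ in total.

On $E_t$, the mean reward $\mu=f+\langle\cdot,\theta\rangle$ satisfies $|\hat\mu-\mu|\le w+\xi$ and $|\hat\mu-\langle\cdot,u\rangle-\mu|\le w$ on $\mathcal D_t$. It follows that:

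- the optimal arm belongs to $C_t$;
- every arm of $C_t$ has nominal regret at most $4W_t+4\xi$;
- the arm chosen outside class $j$ has nominal regret at most $2W_t$.

Moreover, a regret in $(0,v]$ is possible only if the two largest mean rewards differ by at most $v$.

**Slots outside class $j$.** The width $W_t$ is a function of $\vartheta$, the noises and the earlier loads. Given these, $\theta$ is Gaussian with covariance $\tau^2\delta^2I/(1+\delta^2)$. Apply Lemma 3 conditionally with $v=2W_t$. The expected nominal regret on $E_t$ is then $\lesssim\sqrt{\log K}\,\mathbb EW_t^2/(\gamma^2\tau\delta)$. By (9), these slots cost
$$\lesssim\frac{\sqrt{\log K}}{\gamma^2\tau}\cdot\frac{\bar LS}{\rho\delta}\lesssim\frac{J\sqrt{\log K}}{\gamma^2\tau}\,\Psi(T,S).$$

**Slots of class $j$.** On $E_t$, the nominal regret is at most $8W_t^2/\xi$ if $W_t\ge\xi$, and at most $8\xi$ otherwise. Apply Lemma 3 under the prior with $v=8\xi$. The load is at most $l/\delta$, so by (9) these slots cost
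$$\lesssim\frac l\delta\Big(\frac S\xi+\frac{T\rho\,\xi^2\sqrt{\log K}}{\gamma^2\tau}\Big)\lesssim\frac{\bar LS}{\tau\phi}+\frac{\log^{3/2}(KT)}{\gamma^2}\,Tl\phi.$$

Finally, $\bar LS/\phi=Tl\phi=\Psi(T,S)\ge\bar L$. Adding the three contributions proves the theorem. ∎
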